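\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\tP}{\tilde P}
\newcommand{\tC}{\tilde C}
\newcommand{\tpi}{\tilde\pi}

\title{How many agents does it take to break democratic consensus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of linear consensus models is democratic if the largest weight of an agent in the final value vanishes as the number $n$ of agents grows. Fagnani and Delvenne proved that time-reversible models of bounded degree stay democratic when a fixed finite set of agents changes its weights, assuming finitely many conductance values and irreducible infinite limits. They asked for a rate, and what happens if the set grows.

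We answer both questions for reversible networks with degrees at most $d\ge3$ and conductances bounded above and below. The $k$ perturbed agents may rewire freely, provided that the finite network stays strongly connected and their nonzero weights are bounded below. In the worst case the largest consensus weight is $n^{-2^{-dk}}$, up to a factor $e^{O(k)}$. The number of agents needed to break democracy is $\frac1d\log_2(\log n/\log\log n)+O(1)$. We also bound the largest weight on networks of isoperimetric dimension $D>1$, with matching examples when $d\ge7$ and the isoperimetric constant is small. The critical number then has order $\log\log n$ for $D<2$ and $\log n$ for $D\ge2$. Finally, for a fixed perturbation with irreducible limits, every weight changes by a bounded factor, even without reversibility or bounded degrees.
\end{abstract}

\section{Introduction}

\subsection{Consensus and democracy}

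Let $P$ be a stochastic matrix indexed by a set $V$ of $n$ agents, who update their opinions by $x(t+1)=Px(t)$. If $P$ is irreducible and aperiodic, all opinions converge to $\sum_i\pi_ix_i(0)$, where $\pi$ is the invariant probability of $P$. We call $\pi_i$ the \emph{consensus weight} of agent $i$. A family of such matrices is \emph{democratic} if $\|\pi\|_\infty\to0$ as $n\to\infty$. This is the condition under which the consensus value averages out independent errors in the initial opinions \cite{GJ}.

When $P$ is time-reversible, $\pi$ is proportional to the weighted degrees, and democracy can be read off the network. A single agent who changes her row of $P$ can destroy reversibility, and the formula is lost with it. We want to know how much weight a small group can then concentrate on one agent.

\subsection{Robustness and main result}

Fagnani and Delvenne \cite{FD} consider nested networks whose rows stabilize, and perturb the rows in a fixed finite set $W$. Their main theorem \cite[Theorem~3]{FD} says that democracy survives if the original matrices are reversible, the degrees are bounded, the conductances take finitely many values, and both infinite limit matrices are irreducible. The proof uses compactness and gives no rate. They close with three problems: (a) estimate the rate, (b) allow $W$ to grow, and (c) bound the ratios between consensus weights.

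Our main result, Theorem~\ref{main}, concerns a single finite network. It assumes degrees at most $d$, conductances bounded above and below, and an irreducible perturbation of $k$ rows whose nonzero off-diagonal entries are bounded below. No limit matrix is involved. The perturbed weights $\tpi$ satisfy
\[
\|\tpi\|_\infty\le K^k\,n^{-2^{-dk}}
\]
for a constant $K$, and for every $d\ge3$ this is attained up to a factor $e^{O(k)}$. In particular, about $\frac1d\log_2\log n$ agents are needed to break democracy, and on some networks that many suffice. An isoperimetric inequality of dimension $D<2$ replaces the exponent $2^{-dk}$ by $(D/2)^{dk}$. From dimension two on, the behavior changes: any $o(\log n)$ agents leave all weights equal to $n^{-1+o(1)}$. This covers the planar grid.

Two further results complete the picture. Theorem~\ref{links} determines, up to an absolute constant, the largest weight per unit of out-degree that $m$ one-way links can produce. Theorem~\ref{fixed} returns to a fixed perturbation with irreducible limits, and shows that it changes every weight by a bounded factor. This removes the other hypotheses of \cite[Theorem~3]{FD} and answers problem (c).

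\subsection{Context and earlier work}

The closest later work is that of Como and Fagnani \cite{CF}; see also the survey \cite{CF2}. They bound the total variation distance between $\pi$ and $\tpi$ in terms of the mixing time of $P$, the entrance time into $W$, and the exit probability from $W$. They do not need reversibility, and their applications include localized, slowly growing sets on toroidal grids. Their bound is informative when the chain mixes before it reaches $W$. On general networks, however, democracy cannot be deduced from closeness in total variation: one faulty link on a cycle moves $\pi$ by a constant amount (Example~\ref{excycle}). We make no assumption on mixing or on the position of $W$.

Hollanders, Como, Delvenne and Jungers \cite{HCDJ} give tight bounds on the effect of sparse perturbations of a given matrix, computable in polynomial time. Thiede, Van Koten and Weare \cite{TVW} give entrywise perturbation bounds with coefficients that depend on the matrix. Gaitonde and Mossel \cite{GM} recover $\pi$ approximately from a corrupted matrix when $P$ has a spectral gap. Aksoy, Chung and Peng \cite{ACP} study the largest ratio between two stationary probabilities over all strongly connected digraphs with $n$ nodes. Our question is extremal too, but we fix the size of the departure from reversibility.

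Some of our tools are borrowed. The walk through ordered level sets in Proposition~\ref{resist} follows the resistance estimate of Benjamini and Kozma \cite{BK}; we add a covering argument to account for the modified edges. The perturbation in Proposition~\ref{trap} is the winning streak chain \cite{LPW}. Theorem~\ref{fixed} uses the block elimination behind stochastic complementation \cite{Meyer}.

\subsection{Outline of the paper}

Section~\ref{secres} contains the assumptions, two examples and the statements. Section~\ref{secfixed} treats fixed perturbations. Section~\ref{secflow} proves the basic inequality and applies it to one-way links. Section~\ref{secupper} proves the upper bound of the main theorem. Section~\ref{seclower} constructs the extremal networks and locates the thresholds.

\section{Assumptions, examples, and main results}\label{secres}

\subsection{Matrices and graphs}

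A nonnegative matrix $C$ on $V$ with positive row sums $C_i$ defines a stochastic matrix $P_{ij}=C_{ij}/C_i$. If $C$ is symmetric, it is called a conductance matrix and $P$ is reversible. Its graph $\G$ has an edge $\{i,j\}$ whenever $i\ne j$ and $C_{ij}>0$. A \emph{boundary edge} of $A\subseteq V$ is an edge with exactly one endpoint in $A$. If $C$ is the adjacency matrix of a digraph, $P$ is its simple random walk. Making a walk uniformly lazy does not change its invariant probability, so aperiodicity will play no role.

For irreducible $P$, we call $\pi_iP_{ij}$ the \emph{flow} along the arc $(i,j)$. By invariance, the flow into any set equals the flow out of it. Logarithms without a base are natural.

\subsection{Assumptions and formulation of the problem}

Fix an integer $d\ge3$ and real numbers $b\ge d$, $D\ge1$ and $0<\kappa\le1$. For $n\ge2$ and $k\ge1$, we consider pairs of stochastic matrices $P,\tP$ on a set $V$ of $n$ nodes with the following properties.
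\begin{enumerate}
\item[(A1)] $P$ comes from a conductance matrix $C$ whose graph $\G$ is connected and has degrees at most $d$. Moreover, $C_{ij}\ge1$ on every edge and $C_i\le b$ for every $i$.
\item[(A2)] Every set $A$ with $1\le|A|\le n/2$ has at least $\kappa|A|^{1-1/D}$ boundary edges in $\G$.
\item[(A3)] $\tP$ is irreducible, its nonzero off-diagonal entries are at least $1/b$, and it agrees with $P$ outside the rows of a set $W$ with $1\le|W|\le k$.
\end{enumerate}
For $D=1$, condition (A2) follows from connectedness, so this case puts no restriction on the geometry. Grids and tori of dimension $D$ with equal sides satisfy (A2) with $\kappa$ independent of their size \cite{BL}, and expanders satisfy it for every $D$.

Under (A3), the agents in $W$ may delete outgoing links, reweight them, and create links to arbitrary nodes. Some lower bound on the entries is necessary, since a single almost stubborn agent can collect almost all the weight.

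We write $\tpi$ for the invariant probability of $\tP$ and study
\[
\M(n,k)=\sup\{\|\tpi\|_\infty:\ (P,\tP)\text{ satisfies (A1)--(A3)}\},
\]
which is nondecreasing in $k$. The letter $K$ denotes constants, at least $1$, that depend only on $d,b,D,\kappa$ and may change from line to line.

\subsection{Examples}

In both examples, $\pi$ is the invariant probability of the simple random walk on a digraph, $d_x$ is the out-degree of $x$, and $f_x=\pi_x/d_x$ is the flow along each arc leaving $x$. An arc is \emph{one-way} if its reverse is absent.

\begin{example}\label{excycle}
Take the undirected cycle on $\{0,\dots,n-1\}$ and delete the arc $(0,n-1)$. Balancing the flows of $\{0,\dots,x\}$ gives $f_x=f_{x+1}+f_{n-1}$, so $f_x$ is proportional to $n-x$. The largest weight is asymptotic to $2/n$. The total variation distance from the uniform vector tends to $1/4$.
\end{example}

The weights at the far end of this cycle have order $n^{-2}$. We can therefore attach about $n^2$ further nodes there, and the largest weight falls by only a constant factor. The next example repeats this step.

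\begin{example}\label{exsquare}
Let $n\ge2$, $m\ge0$ and $M=\lceil n^{2^{-m}}\rceil$. Put $l_j=2M^{2^{j-1}}$, $r_0=0$ and $r_j=l_1+\dots+l_j$. Take the undirected path on $\{0,\dots,n-1\}$, and add the one-way arc $(r_j,r_{j-1})$ for each $j\ge1$ with $r_j<n$. Since $l_{m+1}>n$, at most $m$ arcs are added.

For such $j$ and $r_{j-1}\le x<r_j$, flow balance gives $f_x=f_{x+1}+f_{r_j}$. Beyond the last added arc, $f$ is constant. Hence $f$ is nonincreasing, $f_{r_j}=f_{r_{j-1}}/(1+l_j)$, and
\[
1=\sum_xd_xf_x\le3f_0\sum_{j\ge1}\frac{l_j}{l_1\cdots l_{j-1}}=3f_0\sum_{j\ge1}2^{2-j}M=12Mf_0 .
\]
Thus $\pi_0=f_0\ge n^{-2^{-m}}/24$.
\end{example}

\subsection{Main results}

Define
\[
\Phi(n,k)=\begin{cases}
n^{-(D/2)^{dk}}&\text{if }1\le D<2,\\[2pt]
n^{-1}\bigl(1+k^{-1}\log n\bigr)^{dk}&\text{if }D=2,\\[2pt]
n^{-1}&\text{if }D>2.
\end{cases}
\]

\begin{theorem}\label{main}
There are constants $K$ and $n_0$, depending only on $d,b,D,\kappa$, and a constant $\kappa_0(D)>0$, with the following properties.
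\begin{enumerate}
\item[(i)] For all $n\ge2$ and $k\ge1$, every pair satisfying (A1)--(A3) has
\[
\|\tpi\|_\infty\le K^k\,\Phi(n,k).
\]
If $D\ge2$, then also $\tpi_i/\tpi_j\le K^k\,n\,\Phi(n,k)$ for all $i,j$.
\item[(ii)] Suppose that $D=1$, or that $d\ge7$ and $\kappa\le\kappa_0(D)$. Then for all $n\ge n_0$ and $k\ge1$,
\[
\M(n,k)\ge K^{-k}\,\Phi(n,k).
\]
\end{enumerate}
\end{theorem}

The case $D=1$ of part (i), with $k$ fixed, contains \cite[Theorem~3]{FD}.\footnote{In \cite{FD} the degree bound is written for the limit graph. The proof there uses it for all the finite graphs, and we read the hypothesis in that way.} Indeed, finitely many conductance values can be rescaled to satisfy (A1), and finitely many fixed rows satisfy (A3) once $b$ is large. We do not use irreducibility of the limits. That hypothesis is needed for non-reversible networks \cite[Example~6]{FD}, but it is superfluous under (A1).

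Theorem~\ref{main} and its proof show how fast $W$ may grow, which is problem (b).

\begin{corollary}\label{threshold}
\leavevmode
\begin{enumerate}
\item[(i)] Let $1\le D<2$ and
\[
k^*(n)=\frac{\log\log n-\log\log\log n}{d\log(2/D)} .
\]
There is a constant $\Delta=\Delta(d,b,D,\kappa)$ such that $\M(n,k_n)\to0$ if $k_n\le k^*(n)-\Delta$. Under the hypothesis of Theorem~\ref{main}(ii), $\liminf\M(n,k_n)\ge1/4$ if $k_n\ge k^*(n)+\Delta$.
\item[(ii)] Let $D\ge2$ and $\delta>0$. There is $c=c(\delta,d,b,D,\kappa)>0$ such that (A1)--(A3) and $k\le c\log n$ imply $n^{-1-\delta}\le\tpi_i\le n^{-1+\delta}$ for all $i$.
\item[(iii)] Every $P$ satisfying (A1) has a perturbation that satisfies (A3) with $k=\lceil\log_2n\rceil$ and has $\|\tpi\|_\infty\ge1/(2b+4)$.
\end{enumerate}
\end{corollary}

If we count one-way links instead of agents, the constants become absolute and no degree bound is needed.

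\begin{theorem}\label{links}
Consider a strongly connected digraph without loops on $n\ge2$ nodes, with out-degrees $d_i$ and at most $m$ one-way arcs. The invariant probability of its simple random walk satisfies
\[
\max_i\frac{\pi_i}{d_i}\le3\,n^{-2^{-m}} .
\]
For all $n\ge2$ and $m\ge0$, some such digraph with out-degrees at most $3$ has $\max_i\pi_i/d_i\ge n^{-2^{-m}}/24$.
\end{theorem}

Thus, among strongly connected digraphs with out-degrees at most $d$, a budget of $m_n$ one-way arcs guarantees democracy if and only if $\log_2\log n-m_n\to+\infty$.

The last result is set in the framework of \cite{FD}. Let $V_1\subseteq V_2\subseteq\cdots$ be finite sets with infinite union. A sequence of stochastic matrices $P^{(n)}$ on $V_n$ \emph{stabilizes} if each row, extended by zeros, is constant for large $n$. The final rows form the limit matrix $P^{(\infty)}$.

\begin{theorem}\label{fixed}
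Let $P^{(n)}$ and $\tP^{(n)}$ be stabilizing sequences of irreducible stochastic matrices on $V_n$ that agree outside the rows of a fixed finite set $W$. If $P^{(\infty)}$ and $\tP^{(\infty)}$ are irreducible, there is a constant $K_0$, depending on the two sequences, such that
\[
K_0^{-1}\pi^{(n)}_i\le\tpi^{(n)}_i\le K_0\,\pi^{(n)}_i\qquad\text{for all $n$ and all }i\in V_n .
\]
\end{theorem}

Such a perturbation therefore preserves democracy, its rate, and the boundedness of the ratios between weights. Under the hypotheses of \cite[Theorem~3]{FD}, every perturbed weight has order $1/|V_n|$.

\begin{example}
Take the lazy random walk on a square grid, and let the members of a community $W$ weight each other $\lambda$ times more than their other neighbors, as in \cite[Example~5]{FD}. Keep $\lambda\ge1$ and the laziness fixed. If $W$ is fixed, Theorem~\ref{fixed} shows that all weights have order $1/n$. If $|W|=o(\log n)$, they are all $n^{-1+o(1)}$ by Corollary~\ref{threshold}(ii). The second conclusion persists if the members also cut links or create distant ones, subject to (A3).
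\end{example}

\section{Fixed perturbations without reversibility}\label{secfixed}

The ratio $\tpi_i/\pi_i$ obeys a maximum principle away from the perturbation. It is therefore enough to control it on a finite set.

\begin{proof}[Proof (of Theorem~\ref{fixed})]
The rows of both limit matrices have finite support. Choose a finite nonempty set $U$ that contains $W$ and all out-neighbors of $W$ in both limits. For each ordered pair of distinct nodes of $U$, and each limit matrix, choose a directed path from the first node to the second. Let $q\in(0,1]$ be a lower bound for the products of the transition probabilities along these finitely many paths.

Take $n$ so large that all rows involved have stabilized, and drop the superscript. Invariance gives $\pi_v\ge q\pi_u$ and $\tpi_v\ge q\tpi_u$ for $u,v\in U$. So the ratios $\tpi_u/\pi_u$, $u\in U$, are within a factor $q^{-2}$ of each other.

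Put $Z=V_n\setminus U$ and regard $\pi$ as a row vector. Invariance and irreducibility give
\[
\pi_Z=\pi_U\Gamma,\qquad\Gamma=P_{UZ}(I-P_{ZZ})^{-1}\ge0 .
\]
The blocks $P_{UZ}$ and $P_{ZZ}$ are the same for $\tP$, because the rows of $W$ vanish on $Z$ in both matrices. Hence $\tpi_Z=\tpi_U\Gamma$, and each ratio $\tpi_z/\pi_z$ with $z\in Z$ is a convex combination of the ratios on $U$.

All ratios on $V_n$ are thus within a factor $q^{-2}$ of each other. One of them is at most $1$ and one is at least $1$, so they all lie in $[q^2,q^{-2}]$. The finitely many remaining values of $n$ are absorbed into $K_0$.
\end{proof}

\section{Flow balance and one-way links}\label{secflow}

In this section $\tC$ is any irreducible nonnegative matrix on $n\ge2$ nodes whose nonzero off-diagonal entries are at least $1$. Let $\tpi$ be the invariant probability of the associated stochastic matrix, and put
\[
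f_i=\tpi_i/\tC_i,\qquad e_i=\sum_j\max(\tC_{ij}-\tC_{ji},0).
\]
The flow along $(i,j)$ is $f_i\tC_{ij}$. If $\tC$ is symmetric, $f$ is constant. In general, we label the nodes $1,\dots,n$ so that $f_1\le\dots\le f_n$. Since $\tC_i\ge1$,
\begin{equation}\label{mass}
\sum_if_i\le1,\qquad f_1\le1/n .
\end{equation}
The basic fact is that each increment of $f$ is controlled by the asymmetry at the nodes \emph{below} it.

\begin{proposition}\label{cut}
For $1\le p<n$,
\[
f_{p+1}-f_p\le\sum_{i\le p<j}\tC_{ji}(f_j-f_i)\le\sum_{i\le p}e_if_i .
\]
\end{proposition}

\begin{proof}
All terms of the middle sum are nonnegative. By irreducibility, $\tC_{ji}\ge1$ for some $i\le p<j$, which gives the first inequality. Flow balance for $\{1,\dots,p\}$ reads $\sum_{i\le p<j}f_j\tC_{ji}=\sum_{i\le p<j}f_i\tC_{ij}$. So the middle sum equals $\sum_{i\le p<j}f_i(\tC_{ij}-\tC_{ji})$, which gives the second.
\end{proof}

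\begin{proof}[Proof (of Theorem~\ref{links})]
The lower bound is Example~\ref{exsquare}. For the upper bound, let $\tC$ be the adjacency matrix. Then $e_i$ counts the one-way arcs leaving $i$, so $\sum_ie_i\le m$. Put $x_p=f_1^2+2\sum_{i\le p}e_if_i$ for $0\le p\le n$. By Proposition~\ref{cut} and \eqref{mass},
\[
f_q^2=f_1^2+\sum_{p<q}(f_{p+1}-f_p)(f_{p+1}+f_p)\le x_{q-1}.
\]
Let $\phi(x)=x+2\sqrt x$, and let $\phi^l$ denote its $l$th iterate. Then $x_q\le x_{q-1}+2e_q\sqrt{x_{q-1}}\le\phi^{e_q}(x_{q-1})$, and therefore $f_n^2\le\phi^m(n^{-2})$.

Put $y_l=9n^{-2^{1-l}}$. We must show that $f_n^2\le y_m$, which is clear if $y_m>1$. Otherwise $y_l\le1$ for all $l\le m$, so $\phi(y_l)\le3\sqrt{y_l}=y_{l+1}$. Since $n^{-2}\le y_0$, we obtain $\phi^m(n^{-2})\le y_m$.
\end{proof}

\section{Growing perturbations and isoperimetry}\label{secupper}

Assume (A1)--(A3). We apply Section~\ref{secflow} to the matrix
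\[
\tC_{ij}=C_{ij}\quad(i\notin W),\qquad\tC_{ij}=b\tP_{ij}\quad(i\in W),
\]
whose stochastic matrix is $\tP$. We keep the increasing labeling of the nodes. Note that $f_i\le\tpi_i\le bf_i$.

Let $Y$ be the set of nodes outside $W$ that have a neighbor in $W$ in the graph $\G$, and let $T=W\cup Y$. Then $|Y|\le dk$ and $|T|\le(d+1)k$. Put
\[
s_p=\sum_{i\in T,\ i\le p}\tpi_i\qquad(0\le p\le n).
\]
We have $e_i=0$ outside $T$ and $e_if_i\le\tpi_i$ on $T$. Proposition~\ref{cut} therefore gives
\begin{equation}\label{cuts}
f_{p+1}-f_p\le\sum_{i\le p<j}\tC_{ji}(f_j-f_i)\le s_p .
\end{equation}
Define $\rho_p\in[0,1]$ by $f_{p+1}-f_p=\rho_ps_p$, with $\rho_p=0$ when $s_p=0$.

We call $q\in T$ a \emph{jump} if $f_q>s_{q-1}$. The first node of $T$ is a jump. At a node of $T$ that is not a jump, $s$ grows by a factor of at most $1+b$. The next two propositions bound the number of jumps and their size.

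\begin{proposition}\label{jumps}
There are at most $dk$ jumps.
\end{proposition}

\begin{proof}
Let $q$ be a jump, and let $q'$ be the next jump, or $n+1$ if there is none. Put $S=\{i\in T:q\le i<q'\}$. If $S=V$, there is only one jump. Otherwise we show that $S$ meets $Y$. This suffices, because the sets $S$ of different jumps are disjoint.

Suppose that $S\subseteq W$. Then every arc of $\tP$ entering $S$ starts in $T\setminus S$. An arc from $i\ge q'$ to $j\in S$ would give
\[
s_{q'-1}\ge\tpi_j\ge f_i\tC_{ij}\ge f_{q'},
\]
which is impossible since $q'$ is a jump. So all entering arcs start at nodes of $T$ below $q$, and the flow into $S$ is at most $s_{q-1}$. By irreducibility some arc leaves $S$, and it carries a flow of at least $f_q>s_{q-1}$. This contradicts flow balance.
\end{proof}

Sums of the $\rho_p$ play the role of resistances. Since the edges touching $W$ may have been altered, (A2) cannot be used directly on each level set. We apply it to the nodes lying between two bottlenecks.

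\begin{proposition}\label{resist}
For $1\le v<n$, the sum $\Lambda(v)=\sum_{p=n-v}^{n-1}\rho_p$ satisfies
\[
\Lambda(v)\le\begin{cases}
Kk\,v^{2/D-1}&\text{if }1\le D<2,\\
K(k+\log v)&\text{if }D=2,\\
Kk&\text{if }D>2.
\end{cases}
\]
\end{proposition}

\begin{proof}
For $D=1$, use $\rho_p\le1$. Let $D>1$. Call an edge of $\G$ \emph{intact} if it has no endpoint in $W$. At most $dk$ edges are not intact. For $1\le p<n$, let $N_p$ be the number of intact edges $\{i,j\}$ with $i\le p<j$, and put $h_p=\max(N_p,1)$.

\emph{Step 1: covering the bottlenecks.} Fix $h\ge1$ and put $H=\lceil(5h/\kappa)^{D/(D-1)}\rceil$. We claim that the set $X=\{p:h_p<2h\}$ is covered by at most $2+2dk/h$ intervals of length $H$.

Choose $p_1<\dots<p_t$ in $X$ greedily: $p_1$ is the least element, and $p_{l+1}$ is the least element that is at least $p_l+H$. The intervals $[p_l,p_l+H)$ cover $X$. The $t-1$ sets $\{p_l+1,\dots,p_{l+1}\}$ are disjoint and have at least $H$ nodes each. At most one of them has more than $n/2$ nodes. By (A2), each of the others has at least $5h$ boundary edges. At most $N_{p_l}+N_{p_{l+1}}<4h$ of these are intact, so at least $h$ are not. An edge is a boundary edge of at most two of the sets. Hence $(t-2)h\le2dk$, as claimed.

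\emph{Step 2: crossing one level.} For $p<n$ with $s_p>0$, put $p'=p+\lceil h_p/(2d)\rceil$. We claim that $p'\le n$ and
\begin{equation}\label{step}
\sum_{q=p}^{p'-1}\rho_q\le\frac2{h_p}.
\end{equation}
If $N_p=0$, then $p'=p+1$ and this is clear. Otherwise, the nodes strictly between $p$ and $p'$ are incident to fewer than $N_p/2$ edges in total. So more than half of the $N_p$ intact edges crossing the level $p$ have their upper endpoint at $p'$ or above. Thus $p'\le n$, and \eqref{cuts} gives $\frac12N_p(f_{p'}-f_p)\le s_p$. Since $s$ is nondecreasing, the left side of \eqref{step} is at most $(f_{p'}-f_p)/s_p$, and the claim follows.

\emph{Step 3: summation.} Start at the larger of $n-v$ and $\min T$, and iterate $p\mapsto p'$ until $n$ is reached. By \eqref{step}, $\Lambda(v)$ is at most the sum of $2/h_p$ over the steps taken.

Let $h$ be one of $1,2,4,\dots$, and consider the steps with $h\le h_p<2h$. Each has length at least $h/(2d)$, so there are at most $2dv/h$ of them. By Step~1, their number is also at most
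\[
(2+2dk/h)(1+2dH/h)\le K(1+k/h)\,h^{1/(D-1)} .
\]
We use the first count for $h>v^{1-1/D}$ and the second for the other values of $h$. This gives
\[
\Lambda(v)\le Kv^{2/D-1}+K\sum_{h\le v^{1-1/D}}(1+k/h)\,h^{(2-D)/(D-1)},
\]
where $h$ runs over powers of two. Summing the geometric series yields the three bounds.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{main}(i))]
Let $t_1<\dots<t_z$ be the nodes of $T$. Put $t_{z+1}=n$ and $\sigma_a=s_{t_a}$ for $1\le a\le z$. By \eqref{cuts}, $f_{t_1}=f_1$. Hence
\begin{equation}\label{rec}
\sigma_1\le bf_1,\qquad\sigma_{a+1}\le\sigma_a+bf_{t_{a+1}}\quad(a<z).
\end{equation}
Let $I$ consist of $z$ and of those $a<z$ for which $t_{a+1}$ is a jump. Since $t_1$ is a jump, Proposition~\ref{jumps} gives $|I|\le dk$. For $a\notin I$ we have $\sigma_{a+1}\le(1+b)\sigma_a$. Note also that $f_{t_a}\le\sigma_a\le1$, and that $s_p=\sigma_a$ for $t_a\le p<t_{a+1}$.

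\emph{The case $D\ge2$.} Put $\ell_a=\sum_{t_a\le p<t_{a+1}}\rho_p$. Then $f_{t_{a+1}}=f_{t_a}+\ell_a\sigma_a\le(1+\ell_a)\sigma_a$. We use this for $a\in I$, together with \eqref{rec} and the inequality of arithmetic and geometric means:
\[
\frac{f_n}{f_1}\le(1+b)^z\prod_{a\in I}(1+\ell_a)\le(1+b)^{(d+1)k}\Bigl(1+\frac{\Lambda(n-1)}{dk}\Bigr)^{dk}.
\]
By Proposition~\ref{resist}, the right side is at most $K^kn\Phi(n,k)$. Both assertions follow, because $\tpi_i/\tpi_j\le bf_n/f_1$ and $\min_j\tpi_j\le1/n$.

\emph{The case $D<2$.} Put $\theta=D/2$. We claim that
\begin{equation}\label{power}
f_{t_{a+1}}\le Kk\,\sigma_a^\theta\qquad(1\le a\le z).
\end{equation}
Write $q=t_{a+1}$. If $f_q\le2f_{t_a}$, then $f_q\le2\sigma_a\le2\sigma_a^\theta$. Otherwise, let $p$ be the largest index with $f_p<f_q/2$, so that $t_a\le p<q$. By \eqref{mass}, $n-p\le2/f_q$. Proposition~\ref{resist} then gives
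\[
f_q/2\le f_q-f_p\le\sigma_a\Lambda(n-p)\le Kk\,\sigma_a(2/f_q)^{1/\theta-1}.
\]
Thus $f_q^{1/\theta}\le Kk\sigma_a$, which proves \eqref{power}.

By \eqref{rec} and \eqref{power}, there is a constant $K_1\ge1$ such that $\sigma_{a+1}\le K_1k\sigma_a^\theta$ for $a<z$ and $f_n\le K_1k\sigma_z^\theta$. We use this when $a\in I$, and the bound $\sigma_{a+1}\le(1+b)\sigma_a$ otherwise. Starting from $\sigma_1\le b/n$, induction gives
\[
\sigma_a\le(1+b)^a(K_1k)^{1/(1-\theta)}\,n^{-\theta^{j(a)}},
\]
where $j(a)$ is the number of elements of $I$ smaller than $a$. The last step yields
\[
f_n\le(1+b)^{z}(K_1k)^{1/(1-\theta)}\,n^{-\theta^{|I|}}\le K^kn^{-\theta^{dk}} .
\]
Since $\|\tpi\|_\infty\le bf_n$, the proof is complete.
\end{proof}

\section{Extremal networks and thresholds}\label{seclower}

\subsection{The perturbation}

The lower bounds use a single type of perturbation. Let $P$ satisfy (A1), let $W\ne\emptyset$, and let $y\notin W$. Ground $W$, inject a unit current at $y$, and let $u_x$ be the resulting voltage at $x$. Before reaching $W$, the walk started at $y$ visits $x$ on average $C_xu_x$ times \cite[Chapter~2]{LP}. Its mean hitting time of $W$ is therefore
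\[
E=\sum_xC_xu_x\ge1 .
\]

\begin{proposition}\label{trap}
Suppose that $|W|=k$ and that $\G$ remains connected when $W$ is removed. Then some $\tP$ satisfying (A3) has
\[
\|\tpi\|_\infty\ge\frac{\max(u_y,2^{k-1})}{E+2^{k+1}} .
\]
In particular, $\|\tpi\|_\infty\ge2^{-k-2}u_y/E$.
\end{proposition}

\begin{proof}
Write $W=\{w_1,\dots,w_k\}$ and $w_{k+1}=y$. For $l\le k$, let the walk move from $w_l$ to $w_{l+1}$ or to $w_1$, with probability $1/2$ each. The resulting matrix is irreducible and satisfies (A3).

The walk regenerates at each transition from $w_k$ to $y$. A cycle consists of a walk from $y$ to $W$, of mean length $E$, followed by a stay in $W$. A stay that starts at $w_l$ has mean length $2^{k+1}-2^l$. It reaches $w_1$ with probability at least $1/2$, and then visits $w_1$ on average $2^k$ times. So a cycle has mean length at most $E+2^{k+1}$, and contains on average at least $2^{k-1}$ visits to $w_1$ and $C_yu_y\ge u_y$ visits to $y$. The invariant probability of a node is its mean number of visits per cycle divided by the mean cycle length.
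\end{proof}

\subsection{The networks}

We use the existence of expanders in the following form. There is an absolute constant $c_0>0$ such that, for every $N$, some graph on $N$ nodes with degrees at most $3$ gives every set $A$ of at most $N/2$ nodes at least $c_0|A|$ boundary edges. For large even $N$, random cubic graphs have this property \cite{Bol}. For large odd $N$ subdivide one edge, and for bounded $N$ take a path.

Let $1\le D\le2$ and $m=dk$. Suppose that the integers $r_0,\dots,r_{m+1}$ satisfy
\begin{equation}\label{marks}
r_0=1,\qquad r_j\ge2r_{j-1}\quad(1\le j\le m),\qquad2r_m^D\le n\le r_{m+1}^D .
\end{equation}
Put $\nu_r=2^{\lfloor(D-1)\log_2r\rfloor}$, so that $r^{D-1}/2<\nu_r\le r^{D-1}$ and $\nu_{r+1}/\nu_r\in\{1,2\}$. We build a graph with unit conductances as follows.
\begin{enumerate}
\item The \emph{layers} $L_1,L_2,\dots$ are expanders as above, with $|L_r|=\nu_r$. Each node of $L_{r+1}$ is joined to one node of $L_r$, so that each node of $L_r$ receives $\nu_{r+1}/\nu_r$ of these edges. The only node of $L_1$ is $y$.
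\item For $1\le j\le m$, add a complete binary tree whose leaves are the nodes of $L_{r_j}$. If $\nu_{r_j}=1$, the tree is that single node.
\item Divide the $m$ roots into $k$ groups of $d$, and join each group to a new node. These $k$ nodes form $W$.
\item Use as many layers as possible without exceeding $n$ nodes in total. Attach the remaining nodes as pendant nodes to the last layer, at most two to each of its nodes.
\end{enumerate}
The first $r_m$ layers contain at most $r_m^D$ nodes. The inner tree nodes and $W$ together contain at most $\sum_{j=1}^m\nu_{r_j}\le r_m^D$. So by \eqref{marks} there are at least $r_m$ layers. Nodes of $W$ have degree $d$, and the others have degree at most $7$. If $D=1$, the layers form a path, there are no inner tree nodes or extra pendant nodes, and the degrees outside $W$ are at most $3$. Thus (A1) holds if $D=1$ or $d\ge7$. Removing $W$ leaves a connected graph.

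\begin{proposition}\label{tower}
This graph satisfies (A2) with a constant $\kappa>0$ that depends only on $D$, and with $\kappa=1$ if $D=1$. Moreover, $u_y\le r_1+1$ and
\begin{equation}\label{hit}
\frac E{u_y}\le14\sum_{j=0}^mr_{j+1}^D\prod_{l=1}^j\frac2{R_l},\qquad\text{where }R_l=\sum_{r_{l-1}<r\le r_l}\frac1{\nu_r}.
\end{equation}
\end{proposition}

\begin{proof}
We start with (A2), which is trivial for $D=1$. Let $D>1$. In this part, $K$ depends only on $D$. Let $A$ have $\beta\ge1$ boundary edges, with $|A|\le n/2$. In each layer, one of $A$ and $V\setminus A$ holds the majority, with ties broken arbitrarily. By expansion, the minorities of all layers contain at most $\beta/c_0$ nodes in total.

Suppose that the majorities of $L_r$ and $L_{r+1}$ lie on different sides. Each of the $\nu_{r+1}$ edges between these layers is then a boundary edge or touches a minority node. So $\nu_{r+1}\le\beta+2\beta/c_0$, and $r\le K\beta^{1/(D-1)}$. Beyond the last such $r$, the majority is always on the same side. The other side, call it $B$, therefore contains at most $K\beta^{D/(D-1)}$ layer nodes.

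Let $S$ be the set of inner tree nodes in $B$. They have $2|S|$ distinct children. Each child lies in $S$, or is a layer node of $B$, or is joined to its parent by a boundary edge. Hence $2|S|\le|S|+K\beta^{D/(D-1)}+\beta$. Finally, each pendant node or node of $W$ has a neighbor among the layer and tree nodes, whose degrees are at most $7$. If it lies in $B$, either that neighbor lies in $B$ or the edge between them is a boundary edge. Altogether $|A|\le|B|\le K\beta^{D/(D-1)}$, which is (A2).

We turn to the voltages. Pendant nodes carry no current and can be ignored. Short together each layer, and each level of each tree. In the reduced network, $L_r$ and $L_{r+1}$ are joined by a resistance $1/\nu_{r+1}$. For $1\le j\le m$, the layer $L_{r_j}$ is joined to the ground by a resistance of at most $1+\frac12+\frac14+\dots=2$. All nodes of a shorted class have the same number of edges to any given other class. So the reduced voltages satisfy Kirchhoff's law at every node of the original network outside $W$, and they equal $u$.

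Let $U_j$ be the voltage of $L_{r_j}$, so that $U_0=u_y$. The current from $L_{r_{j-1}}$ to $L_{r_j}$ is at most $U_{j-1}/R_j$, and it bounds the current from $L_{r_j}$ to the ground through its tree. Hence $U_j\le2U_{j-1}/R_j$. For $j=1$ this current is $1$, so $U_0\le R_1+2\le r_1+1$.

Voltages do not increase along the layers or towards the roots. For $0\le j<m$, the layers $L_r$ with $r_j\le r<r_{j+1}$, together with the tree on $L_{r_j}$ if $j\ge1$, contain at most $2r_{j+1}^D$ nodes. Their voltages are at most $U_j$. The remaining nodes number at most $n\le r_{m+1}^D$ and have voltage at most $U_m$. Since the degrees outside $W$ are at most $7$, we get $E\le14\sum_{j=0}^mU_jr_{j+1}^D$, and \eqref{hit} follows.
\end{proof}

\subsection{The lower bound and the thresholds}

\begin{proof}[Proof (of Theorem~\ref{main}(ii))]
Choose $\kappa_0(D)\le c_0$, and for $D\le2$ choose it no larger than the constant in Proposition~\ref{tower}. An unperturbed expander satisfies (A1)--(A3), so $\M(n,k)\ge1/n$. This settles the case $D>2$.

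\emph{The case $D=2$.} Put $\ell=\log n/(2m+2)$, so that $k^{-1}\log n\le4d\ell$. If $\ell<3$, then $\Phi(n,k)\le K^k/n$ and we are done. Otherwise, the integers $r_j=\lceil e^{j\ell}\rceil$ satisfy \eqref{marks}, and
\[
R_j\ge\log\frac{r_j+1}{r_{j-1}+1}\ge\ell-\log3\ge\frac\ell2 .
\]
The $j$th term of the sum in \eqref{hit} is at most $4(4/\ell)^je^{2(j+1)\ell}$. These bounds at least double from one $j$ to the next, so $E/u_y\le112(4/\ell)^mn$. Proposition~\ref{trap} gives $\M(n,k)\ge K^{-k}\ell^{dk}/n$. This suffices, because $1+k^{-1}\log n\le5d\ell$.

\emph{The case $D<2$.} Put $\theta=D/2$ and $M=n^{\theta^m}=1/\Phi(n,k)$. Fix $\alpha\ge2$ with $16\alpha^{D-2}\le1/2$, and let
\[
x_j=\alpha\,n^{\theta^{m+1-j}/D},\qquad r_j=\lceil x_j\rceil\qquad(1\le j\le m+1).
\]
We have $x_{j+1}/x_j\ge M^{(1/\theta-1)/D}$, $r_m^D\le(2\alpha)^Dn^\theta$ and $n\ge M$. Hence \eqref{marks} holds as soon as $M\ge M_0$, for a constant $M_0=M_0(D)$. Assume this for now.

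By \eqref{marks}, $R_j\ge r_j^{2-D}/2$. The ratio of the $j$th term of the sum in \eqref{hit} to the preceding one is thus at most
\[
4r_{j+1}^D/r_j^2\le16x_{j+1}^D/x_j^2=16\alpha^{D-2}\le1/2 .
\]
Together with $u_y\le r_1+1\le KM$, this gives
\begin{equation}\label{Ebound}
E/u_y\le28r_1^D\le KM,\qquad E\le KM^2 .
\end{equation}
By Proposition~\ref{trap}, $\M(n,k)\ge K^{-k}/M$, as required.

It remains to treat $M<M_0$. Choose $n_0$ with $n_0^{\theta^d}\ge M_0$. For $n\ge n_0$, let $k'$ be the largest integer with $n^{\theta^{dk'}}\ge M_0$. Then $1\le k'<k$ and $n^{\theta^{dk'}}\le M_0^{\theta^{-d}}$. The case already proved gives
\[
\M(n,k)\ge\M(n,k')\ge K^{-k'}M_0^{-\theta^{-d}} .
\]
Since $\Phi(n,k)\le1$, the claim follows after enlarging $K$.
\end{proof}

\begin{proof}[Proof (of Corollary~\ref{threshold})]
(i) With $\theta=D/2$, we have $\theta^{dk^*}\log n=\log\log n$, and $k^*$ has order $\log\log n$. For $k\le k^*-\Delta$, Theorem~\ref{main}(i) gives
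\[
\log\M(n,k)\le k^*\log K-\theta^{-d\Delta}\log\log n ,
\]
which tends to $-\infty$ if $\Delta$ is large enough.

For the converse, by monotonicity it suffices to take $k=\lceil k^*+\Delta\rceil$. Then $M=n^{\theta^{dk}}$ satisfies
\[
\theta^{d(\Delta+1)}\log\log n\le\log M\le\theta^{d\Delta}\log\log n .
\]
So $M\to\infty$ and \eqref{Ebound} applies. If $\Delta$ is large enough, it gives $E=o(2^k)$. Proposition~\ref{trap} then yields $\M(n,k)\ge1/4-o(1)$.

(ii) The function $x\mapsto K^x(1+x^{-1}\log n)^{dx}$ is increasing. For $k\le c\log n$, Theorem~\ref{main}(i) therefore bounds every ratio $\tpi_i/\tpi_j$ by $n^{c\log K+cd\log(1+1/c)}$. This is at most $n^\delta$ for small $c$. The claim follows from $\min_i\tpi_i\le1/n\le\max_i\tpi_i$.

(iii) Note that $k=\lceil\log_2n\rceil<n$. Form $W$ by removing $k$ leaves, one after another, from a spanning tree of $\G$. What remains is connected. Let $y\notin W$ be a neighbor of $W$. The edge from $y$ to $W$ has conductance at least $1$ and carries a current of at most $1$. So $u_x\le u_y\le1$ for all $x$, and $E\le bn\le b2^k$. Proposition~\ref{trap} gives $\|\tpi\|_\infty\ge1/(2b+4)$.
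\end{proof}

\section{Conclusions and further problems}

On reversible networks with bounded degrees and bounded conductances, perturbations satisfying (A3) need of the order of $\log\log n$ agents to break democracy, and on the worst networks that many are enough. An isoperimetric inequality of dimension at least two raises this order to $\log n$, and no network satisfying (A1) does better. Three questions remain open.
\begin{enumerate}
\item[(a)] The two bounds in Theorem~\ref{main} differ by a factor $e^{O(k)}$. For $D\ge2$, this leaves the constant in front of $\log n$ undetermined.
\item[(b)] For $D\le2$, the matching lower bounds are attained on networks built for the purpose. What is the exact worst-case weight on a prescribed network, such as the planar grid or a fractal lattice?
\item[(c)] Without irreducible limits, reversibility cannot simply be dropped \cite[Example~6]{FD}. Can it be replaced by the assumption that the stationary flow decomposes into cycles of bounded length?
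\end{enumerate}

\end{document}
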